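# Automaton Size Is a Lower Bound for Equilibrium Checking in Every Closed Logic over Finite Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of iterated Boolean games with goals over finite traces are usually computed by translating the goals into automata. We prove that the size of the minimal deterministic automaton (DFA) is a lower bound for *all* algorithms. Call a goal logic *closed* if it can, in polynomial time, form Boolean combinations, constrain consecutive rounds, sample a formula on a clock, and restart a formula. LTL$_f$, LDL$_f$, and first-order and monadic second-order logic are closed. For every closed logic, if the existence of a pure Nash equilibrium in two-player games is decidable in time $t(n)$, then every formula of length $n$ has a DFA with at most $t(n^{O(1)})$ states. The same holds for synthesis. Consequently, a closed logic has a decidable equilibrium problem exactly when it translates effectively into LDL$_f$. The problem is $k$-EXPTIME-complete whenever the logic has a $k$-exponential translation into DFAs and a polynomial-time computable family of formulas attaining that size. Even without restarts, one non-regular formula makes the problem undecidable.

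**Keywords:** rational verification, finite traces, synthesis, automata, lower bounds.

## 1. Introduction

In a *Boolean game* [1], each player controls some propositional variables and wants a formula to be true. *Iterated Boolean games* [2] repeat this interaction forever and use temporal goals. Gutierrez, Perelli and Wooldridge [3] studied the case in which the goals are written in Linear Dynamic Logic on finite traces (LDL$_f$ [4]) and must be met by a finite prefix of the play. Using automata, they showed that the existence of a pure Nash equilibrium is decidable in 2EXPTIME. Thus LDL$_f$ provides all regular goals at no greater cost than the weaker logic LTL$_f$.

This leaves two questions about the choice of a goal logic. How much more expressive, or more succinct, can the logic be made at the same cost? And could some logic have an equilibrium algorithm much faster than its automata suggest? A lower bound on automata does not by itself answer the second question, since an algorithm need not build them. Indeed, LDL$_f$ needs doubly exponential DFAs, yet its satisfiability problem is in PSPACE.

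We answer both questions for all logics with four elementary closure properties, which we call *closed* logics (Definition 1). We do not assume that their formulas define regular, or even decidable, languages. Strategies are pure and information is perfect throughout.

Firstly, given any algorithm for two-player equilibrium existence in a closed logic, we map each formula $\varphi$, in polynomial time, to a game on which the algorithm takes at least as many steps as the minimal DFA of $\varphi$ has states (Theorem 9). No complexity-theoretic hypothesis is needed, and the result also holds for synthesis.

Secondly, LDL$_f$ is maximal. A closed logic has a decidable equilibrium problem if and only if it translates effectively into LDL$_f$ (Theorem 10). If the problem is in 2EXPTIME, then the logic has doubly exponential DFAs. Three of the four closure properties already make decidability imply regularity (Theorem 13).

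Thirdly, hardness proofs for closed logics reduce to counting states (Theorem 11). This gives a short proof of 2EXPTIME-hardness for LDL$_f$. It also shows that allowing intersection of path expressions makes equilibrium existence 3EXPTIME-complete (Theorem 12).

The proofs use an arbitrary formula as a storage device. Clocked copies of the formula act as registers that hold states of its minimal automaton. By racing to spell words, two players can compare and count these states, although the reduction knows nothing about the automaton.

### Motivation and Previous Work

Lower bounds for temporal games are normally proved one logic at a time, by encoding computations in the syntax at hand. Examples include [5], the treatment of LTL$_f$ in [6, Appendix C], and the work of Alur and La Torre [7], who determine both automaton sizes and game complexities for several fragments of LTL. Rajasekaran and Vardi [8, 9] classify equilibrium problems with deterministic, nondeterministic and alternating automata as goals. We know of no earlier theorem that derives the computational lower bound from automaton size for an arbitrary closed logic.

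The closest general result is due to Zetzsche, Kuske and Lohrey [10]. They show that a Boolean-closed full trio containing a non-regular language contains the arithmetical hierarchy. Bojańczyk, Kelmendi, Stefański and Zetzsche [11] prove an analogue for infinite words. The idea of counting with Myhill–Nerode classes comes from [10]. Those theorems require closure under both projection and complement, and they give no bounds for regular languages. We use no projection. This lets us treat logics of elementary complexity, and also non-regular logics whose satisfiability problem is decidable.

We also use Moore's bounded equivalence of states [12] and the alternating simulation of deterministic time [13]. Ordering the states in order to compute on them follows the pattern of the Immerman–Vardi theorem [14, 15], and our races resemble stage comparison for inductive definitions [16].

## 2. Formal Framework

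### 2.1. Goal Logics on Finite Traces

A *trace* over a finite set $\Phi$ of Boolean variables is a finite word over $2^\Phi$. A *goal logic* $\mathcal L$ is a set of strings, called formulas. Each formula $\varphi$ has a finite set of variables $\mathrm{var}(\varphi)$, computable in polynomial time, and a language $L(\varphi)$ of nonempty traces over these variables. A trace over more variables satisfies $\varphi$ if its restriction does.

The *index* $\mathrm{ind}(\varphi)$ is the number of distinct *residuals* $\{v: uv\in L(\varphi)\}$, as $u$ ranges over all traces. It is the size of the minimal complete DFA if $L(\varphi)$ is regular, and it is infinite otherwise.

**Definition 1.** A goal logic is *closed* if formulas with the following meanings on nonempty traces can be computed in polynomial time, without introducing further variables.

- **(C1) Boolean combinations** of given formulas.
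- **(C2) Step constraints** $\Box\theta$. Here $\theta$ is a propositional formula over variables $p$ and their previous values $p^-$, which are false in the first round. The formula says that $\theta$ holds in every round. We write $\Diamond\theta$ for $\neg\Box\neg\theta$.
- **(C3) Clocks** $\varphi@c$, for a variable $c\notin\mathrm{var}(\varphi)$. The subsequence of rounds in which $c$ holds satisfies $\varphi$.
- **(C4) Restarts** $\varphi\ \mathsf{after}\ z$, for a variable $z\notin\mathrm{var}(\varphi)$. The longest suffix in which $z$ never holds satisfies $\varphi$.

Clock operators are standard in hardware specification languages [17].

**Example.** Recall that LDL$_f$ has Boolean connectives and modalities $\langle\rho\rangle$ and $[\rho]$. A path expression $\rho$ is a regular expression over propositional steps $\psi$ and tests $\varphi?$. As in [3], modalities range over positions of the trace. This logic is closed.

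For (C2), take $\theta_0\wedge[\top^*](\langle\top\rangle\top\to\theta_1)$. Here $\theta_0$ replaces each $p^-$ by $\bot$, while $\theta_1$ replaces $p$ by $\langle\top\rangle p$ and $p^-$ by $p$. For (C3), take $\langle(\neg c)^*\rangle(c\wedge\varphi')$, where $\varphi'$ replaces every step $\psi$ by $\psi;(\neg c)^*;c?$. For (C4), take $\chi\vee\langle\top^*;z\rangle\chi$ with $\chi=\varphi\wedge[\top^*]\neg z$.

The usual relativisations show likewise that LTL$_f$ and first-order and monadic second-order logic are closed.

### 2.2. Iterated Boolean Games

A *game* has players $1,\dots,n$, a finite set of variables $\Phi$ partitioned into $\Phi_1,\dots,\Phi_n$, and goals $\gamma_1,\dots,\gamma_n\in\mathcal L$. In each round the players simultaneously choose values for their own variables. Following [3], the resulting infinite play *satisfies* a formula if some nonempty prefix does. A player *wins* a play that satisfies that player's goal, and *loses* otherwise.

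### 2.3. Strategies and Nash Equilibria

A *strategy* of player $i$ is a function $(2^\Phi)^*\to2^{\Phi_i}$. A profile of strategies is a *Nash equilibrium* if no losing player can win by a unilateral change of strategy. In [3] strategies are finite-state machines. Section 5 shows that our main theorems hold under that convention too.

**Equilibrium Checking.** NE NON-EMPTINESS asks whether a game has a Nash equilibrium. E-NASH and A-NASH ask whether the play of some, respectively every, equilibrium satisfies a given formula. The queries $\Box\top$ and $\Box\bot$ give NE NON-EMPTINESS and its complement as special cases.

Suppose the variables of $\gamma$ are divided between two players. Player 1 *forces* $\gamma$ if she has a strategy all of whose plays satisfy it. Player 2 *prevents* $\gamma$ if he has a strategy none of whose plays does. SYNTHESIS asks whether player 1 forces $\gamma$. Algorithms are deterministic multitape Turing machines that read their whole input.

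As in [3], matching pennies connects these problems. Let $G(\gamma)$ give a fresh variable $p$ to player 1 and a fresh variable $q$ to player 2, with goals

$$\gamma_1=\gamma\wedge\Box(p\leftrightarrow q),\qquad \gamma_2=\Box\neg(p\leftrightarrow q).$$

**Lemma 1.** *If player 1 forces $\gamma$, then $G(\gamma)$ has no equilibrium. If player 2 prevents $\gamma$, then it has one.*

*Proof.* The first round ensures that no play satisfies both goals. A deviating player can predict every move of the opponent's fixed strategy. So player 2 can always win by deviating, and so can player 1 if she forces $\gamma$. In that case every profile has a profitable deviation. If player 2 prevents $\gamma$, let him do so with $q$ always false, and let $p$ be always true. He wins, and player 1 cannot. ∎

We next record the automata-theoretic upper bound, which is essentially that of [3, 8].

**Proposition 2.** *Given DFAs with at most $M$ states for the goals and the query, NE NON-EMPTINESS, E-NASH and A-NASH are decidable in time polynomial in $(2M)^{n+1}$ and $2^{|\Phi|}$. The answers are the same for finite-state strategies.*

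*Proof.* Make accepting states absorbing. In the DFA of $\gamma_j$, compute the greatest set $Z_j$ of non-accepting states from each of which the other players have a joint action leading into $Z_j$, whatever $j$ does.

A play comes from an equilibrium if and only if the following holds for every loser $j$ and every round: whichever action $j$ substitutes in that round, the DFA of $\gamma_j$ moves into $Z_j$. For necessity, the states that $j$ can reach against the others' strategies form a set with the defining property of $Z_j$. For sufficiency, the players follow the play, and they keep the DFA in $Z_j$ if a loser $j$ deviates.

For each set of losers, such a play is found by searching the product automaton for a lasso with the required accepting components. A lasso gives finite-state strategies. Finally, a profitable deviation succeeds on a finite prefix, so it can always be taken finite-state. ∎

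## 3. Register Programs

Fix a formula $\varphi$, and let $L=L(\varphi)$ and $\Sigma=2^{\mathrm{var}(\varphi)}$. Order $\Sigma$ as binary numbers. Let $\prec$ order $\Sigma^*$ first by length and then lexicographically.

A *register program* is played by Prover and Refuter. It has finitely many locations, and finitely many registers that hold words of $\Sigma^*$ and are initially empty. It also remembers the last letter written, initially $\emptyset$. Each location carries one instruction.

- **Choose.** A designated player picks one of two successor locations.
- **Write $X$.** A designated player picks a letter, which is appended to every register in the set $X$. There are three successors, according to whether this letter is below, equal to or above the previously written one.
- **Clear $x$.** Register $x$ is emptied, and control passes to a given successor.
- **Test $\beta$.** The program ends. Here $\beta$ is a Boolean combination, possibly constant, of statements $x\in L$.

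Prover wins if a true test is reached. Refuter wins all other plays, including the infinite ones. This is a turn-based reachability game, so one of the players has a winning strategy.

**Lemma 3.** *In a closed logic, from $\varphi$ and a program $\Pi$ one can compute in polynomial time a formula $\gamma_\Pi$ that player 1 forces if Prover wins $\Pi$, and that player 2 prevents otherwise. Property (C4) is needed only if $\Pi$ clears a register.*

*Proof.* Player 1 keeps a record of the run. She controls $\mathrm{var}(\varphi)$, which displays the last letter, together with one variable for each location, a parity bit, and variables $c_x,z_x$ for each register $x$. Player 2 controls a copy of $\mathrm{var}(\varphi)$ and one more bit, so each of his valuations names both a letter and a binary choice. A *legal* record has the following form.

- Round 0 displays the initial location and letter, with all $c_x,z_x$ false.
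- An odd round repeats the location and letter, with all $c_x,z_x$ false. If the location belongs to Refuter, player 2's valuation in this round is read as his move.
- The next even round displays the location and letter after the instruction is executed. Player 1 makes Prover's choice if there is one. She sets $c_x$ exactly when $x$ is written, and $z_x$ exactly when $x$ is cleared. Test locations repeat forever.

Legality is expressed by $\Box\theta$ for a propositional formula $\theta$ of polynomial size. Round 0 is recognised by the absence of a previous location, and letters are compared bitwise. Note that $\theta$ does not mention the current values of player 2's variables, and that player 1 can extend every legal record.

On a legal record, $(\varphi@c_x)\ \mathsf{after}\ z_x$ holds exactly when the content of $x$ is in $L$. If $x$ is never cleared, $\varphi@c_x$ suffices. Let $\beta'_\ell$ result from substituting these formulas into the test at location $\ell$, and put

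$$\gamma_\Pi=\Box\theta\wedge\bigvee_{\ell\text{ a test location}}(\Diamond\ell\wedge\beta'_\ell).$$

Its models are the legal records of runs that have reached a true test. Winning strategies therefore transfer as claimed. ∎

Call a relation on register contents *provable* if there is a program without clear instructions, the same for all $\varphi$, that Prover wins exactly when the initial contents satisfy the relation. The program may have extra working registers, which start empty, and it must work for any initial last letter.

Tests are provable. Provable relations are closed under conjunction and disjunction, by letting Refuter or Prover choose. Closure under negation is not automatic, because Refuter wins infinite plays. For the same reason, we cannot quantify universally by letting him spell an arbitrary word. Instead, we let him spell only while Prover does.

Let $v\lhd u$ be one of the four relations $|v|<|u|$, $|v|\le|u|$, $v\prec u$ and $v\preceq u$. In each case $v\lhd u$ implies $|v|\le|u|$, and $v'\preceq v\lhd u$ implies $v'\lhd u$. Write $A(Xu)$ for the relation $A$ evaluated after appending $u$ to all registers in $X$.

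**Lemma 4 (Races).** *Let $X,Y$ be disjoint sets of registers. Let $A,B$ be provable relations such that $A$ does not mention $Y$ and $B$ does not mention $X$. Then the relation*

$$\exists u\,\big(A(Xu)\ \wedge\ \forall v\lhd u\ \ B(Yv)\big)$$

*is provable.*

*Proof.* The program proceeds in stages. In each stage Prover either stops or writes a letter to $X$. If she writes, Refuter either writes a letter to $Y$ or quits writing for good. The locations remember whether he has quit, and how the first pair of unequal letters compared. Hence, when Prover stops, the program knows whether the words $u$ and $v$ written by Prover and Refuter satisfy $v\lhd u$. Refuter then chooses between the program for $A$ and, provided that $v\lhd u$, the program for $B$.

If the relation holds, Prover writes a witness $u$ and wins either continuation.

Suppose it fails. If $B(Yv)$ holds for all $v$, then $A(Xu)$ fails for all $u$, and Refuter chooses $A$. Otherwise let $v_0$ be the $\prec$-least word for which $B(Yv_0)$ fails. Refuter writes $v_0$, as far as he is allowed, and then quits. If Prover never stops, he wins. Suppose she stops at $u$. If $v_0\lhd u$, he has finished writing $v_0$ and wins by choosing $B$. If not, then $B(Yv)$ holds for every $v\lhd u$, by minimality of $v_0$. So $A(Xu)$ fails, and he wins by choosing $A$. ∎

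For a pair of words $P=(x,y)$, put $Pu=(xu,yu)$. Let $\mathrm{Diff}(P)$ say that exactly one of $x,y$ is in $L$. The *separation* of $P$ is

$$\mathrm{sep}(P)=\min\{|u|:\mathrm{Diff}(Pu)\}.$$

It is infinite exactly when $x$ and $y$ have the same residual.

**Lemma 5.** *For disjoint pairs of registers $P,Q$, the following relations are provable:*

1. $\mathrm{sep}(P)<\infty$;
2. $\mathrm{sep}(P)<\mathrm{sep}(Q)$;
3. $\mathrm{sep}(P)<\infty$ *and* $\mathrm{sep}(P)\le\mathrm{sep}(Q)$.

*Proof.* Apply Lemma 4 with $X=P$, $Y=Q$ and $A=\mathrm{Diff}(P)$. For (1), let $B$ be true. For (2) and (3), let $B=\neg\mathrm{Diff}(Q)$, with $|v|\le|u|$ and $|v|<|u|$ respectively. ∎

We now turn words into numbers. Reserve two registers $g,h$, and suppose that $d=\mathrm{sep}(g,h)$ is finite. Define

$$x\sim y\iff \mathrm{sep}(x,y)>d.$$

This equivalence relation has a finite number $K$ of classes, because the class of $x$ is determined by $\{v:|v|\le d,\ xv\in L\}$. Words with equal residuals are equivalent, so $K\le\mathrm{ind}(\varphi)$. Number the classes $0,\dots,K-1$ in the order of their $\prec$-least members, and let $\#x$ be the number of the class of $x$.

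**Lemma 6.** *There are provable relations that, whenever $\mathrm{sep}(g,h)$ is finite, express $\#x=0$, $\#x>0$, $\#x=\#y$ and $\#x=\#y+1$.*

*Proof.* Both $\sim$ and $\not\sim$ are provable, by Lemma 5(2) and 5(3). This gives $\#x=\#y$. It also gives the first two relations, since the empty word has number 0. Moreover,

$$\begin{aligned}
\#x\le\#y&\iff\exists u\,(u\sim x\wedge\forall v\prec u\ \ v\not\sim y),\\
\#x<\#y&\iff\exists u\,(u\sim x\wedge\forall v\preceq u\ \ v\not\sim y),\\
\#x\le\#y+1&\iff\exists u\,(u\sim x\wedge\forall v\prec u\ \ \#v\le\#y).
\end{aligned}$$

Indeed, in each line, if any $u$ is a witness then so is the least member of the class of $x$. The words below that member have exactly the numbers $0,\dots,\#x-1$, which proves the three equivalences.

The right-hand sides are provable by Lemma 4, with $u$ and $v$ written into fresh working registers. Finally, $\#x=\#y+1$ is the conjunction of $\#y<\#x$ and $\#x\le\#y+1$. ∎

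To *assert* a provable relation inside a program means to let Refuter choose between entering the program for that relation and carrying on. The program for the relation never returns, so its working registers are empty when it is entered. Prover thus wins from an assertion exactly when the relation holds and she wins the continuation. An unchallenged assertion changes neither the registers nor the last letter.

## 4. NE Non-Emptiness and Equilibrium Checking Problems

Throughout this section $\mathcal L$ is closed. We first show that every formula can drive a computation as long as its index.

A *machine* is a deterministic Turing machine with one right-infinite tape, started on cell 0 of a blank tape in a non-accepting state. It *accepts at time $t$* if it is then in its accepting state and scans cell 0. Halting configurations repeat.

Let $C(t,i)$ be the content of cell $i$ at time $t$, including the state if the head is there. Put $C(t,-1)={\vdash}$. The transition table gives a function $\Delta$ with

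$$C(t+1,i)=\Delta\big(C(t,i-1),C(t,i),C(t,i+1)\big).$$

**Theorem 7.** *From a machine $T$ and a formula $\varphi$ one can compute in polynomial time a two-player game $G(T,\varphi)$ that has no Nash equilibrium if and only if $T$ accepts at some time $t<\mathrm{ind}(\varphi)$.*

*Proof.* By Lemmas 1 and 3, it suffices to build a program that Prover wins exactly in this case. Besides $g,h$, it has registers $x,y,x',y'$.

Prover begins by writing words of her choice into $g$, $h$ and $x$. She asserts $\mathrm{sep}(g,h)<\infty$ and names a cell content $a$ that carries the accepting state. The program then enters a loop in which she defends the claim $C(\#x,\#y)=a$. Initially $y$ is empty, so $\#y=0$. In each iteration she picks one of two options.

- **Base.** She must prove $\#x=0$. She must also prove $\#y=0$ if $a=C(0,0)$, and $\#y>0$ if $a$ is a blank without the head. For any other $a$ she loses.
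- **Step.** She names $a_{-1},a_0,a_1$ with $\Delta(a_{-1},a_0,a_1)=a$, where only $a_{-1}$ may be $\vdash$. Refuter picks $j\in\{-1,0,1\}$. If $a_j={\vdash}$, she must prove $\#y=0$. Otherwise $x',y'$ are cleared, she writes words into them, and she asserts $\#x'=\#x-1$ and $\#y'=\#y+j$. The loop continues with $a_j$ in place of $a$, and with the roles of $(x,y)$ and $(x',y')$ exchanged.

All these relations are available by Lemma 6. A location stores a bounded number of cell contents, so the program can be built in time polynomial in $|T|$.

Suppose Prover wins the loop with $\#x=t$, $\#y=i$ and content $a$. We show $C(t,i)=a$ by induction on $t$. This is immediate if she wins by Base. If she wins by Step, then the choice $j=0$ shows that $t\ge1$. Each choice of $j$ gives $a_j=C(t-1,i+j)$, by the induction hypothesis or by the boundary check. Hence $a=C(t,i)$. So if Prover wins the whole program, $T$ accepts at some time $t<K\le\mathrm{ind}(\varphi)$.

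Conversely, suppose $T$ accepts at time $t<\mathrm{ind}(\varphi)$, so that $t\ge1$. Choose $t+1$ words with distinct residuals. Prover writes into $g,h$ two distinct words among them whose separation is greatest. This separation is finite, and the $t+1$ words are pairwise inequivalent for the resulting relation $\sim$. Thus $K>t$.

She writes a word with number $t$ into $x$, and always names the true cell contents. The sum $\#x+\#y$ never exceeds $t$, so every number she needs is available. Each Step decreases $\#x$, and she finally wins by Base. ∎

Simulating an algorithm on one tape has a polynomial overhead. The next lemma lets us absorb it. Put $\varphi^m=\bigwedge_{i=1}^m\varphi@c_i$, with distinct fresh variables $c_i$.

**Lemma 8.** $\mathrm{ind}(\varphi^m)\ge(\mathrm{ind}(\varphi)-1)^m$.

*Proof.* Encode a tuple $(u_1,\dots,u_m)$ by concatenating its words, with only the clock $c_i$ true during $u_i$. The code of $\vec u$ followed by the code of $\vec v$ satisfies $\varphi^m$ exactly when $\vec v$ lies in the product of the residuals of the $u_i$. Distinct tuples of nonempty sets have distinct products, and at most one residual is empty. ∎

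We can now prove the main result.

**Theorem 9 (Automaton size is a lower bound).** *Let $\mathcal L$ be closed, and let $S$ be any algorithm that decides NE NON-EMPTINESS for two-player games with goals in $\mathcal L$. There is a polynomial-time map $\varphi\mapsto G_\varphi$ such that, for every $\varphi\in\mathcal L$, the algorithm $S$ takes at least $\mathrm{ind}(\varphi)$ steps on $G_\varphi$.*

*In particular, if $S$ runs in time $t(n)$ with $t$ nondecreasing, then every formula of length $n$ has a DFA with at most $t(n^{O(1)})$ states. The same statements hold for E-NASH, A-NASH and SYNTHESIS.*

*Proof.* We diagonalise. For a one-tape transition table $e$ and a formula $\psi$, let $e[\psi]$ be the machine that writes $(e,\psi)$ on its tape, returns to cell 0, and continues as $e$. Let $D$ be a one-tape table that, on input $(e,\psi)$, computes $G(e[\psi],\psi)$, runs $S$ on it, and accepts exactly if $S$ reports an equilibrium.

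Put $H_\psi=G(D[\psi],\psi)$. This game is computable from $\psi$ in polynomial time. Let $s(\psi)$ be the number of steps that $S$ takes on it. By the quadratic simulation of several tapes on one, $D[\psi]$ halts within $r(|\psi|)\,s(\psi)^2$ steps, for a fixed increasing polynomial $r$.

By construction, $D[\psi]$ accepts if and only if $H_\psi$ has an equilibrium. By Theorem 7, this holds if and only if $D[\psi]$ does not accept before time $\mathrm{ind}(\psi)$. The only possibility is that it accepts, but not before that time. Therefore

$$\mathrm{ind}(\psi)\le r(|\psi|)\,s(\psi)^2.\tag{1}$$

In particular, every index is finite.

When $m\ge|\varphi|$, the length of $\varphi^m$ is bounded by a fixed polynomial in $m$. So there is a constant $m_0\ge4$ such that $m=|\varphi|+m_0$ gives $r(|\varphi^m|)\le2^{m-4}$ for all $\varphi$. Define $G_\varphi=H_{\varphi^m}$, and let $N=\mathrm{ind}(\varphi)$. If $N\le2$, reading the input already takes $N$ steps. If $N\ge3$, then $(N-1)^2\ge N$, so Lemma 8 and (1) give

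$$2^{m-4}N^2\le(N-1)^m\le 2^{m-4}s(\varphi^m)^2.$$

Hence $s(\varphi^m)\ge N$.

For E-NASH and A-NASH, add the trivial queries from Section 2.3. For SYNTHESIS, use $\gamma_\Pi$ in place of $G(\gamma_\Pi)$. In each case, let $D$ accept on the answer that corresponds to Refuter winning. ∎

The theorem yields an exact criterion for decidability.

**Theorem 10 (Maximality of LDL$_f$).** *For a closed logic $\mathcal L$, the following are equivalent.*

1. *NE NON-EMPTINESS is decidable for two players.*
2. *NE NON-EMPTINESS, E-NASH and A-NASH are decidable for any number of players.*
3. *Some algorithm translates each formula of $\mathcal L$ into an equivalent LDL$_f$ formula.*

*Proof.* LDL$_f$ and DFAs translate effectively into each other [4, 18]. So (3) implies (2) by Proposition 2, and (2) implies (1).

Assume (1), with algorithm $S$. Counting the steps of $S$ on $G_\varphi$ gives a number $B\ge\mathrm{ind}(\varphi)$.

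We can also decide whether a nonempty word $w$ belongs to $L(\varphi)$. Using fresh variables $\ell_1,\dots,\ell_{|w|}$, write a step constraint $\Box\theta_w$ saying that the trace spells a prefix of $w$ and that $\ell_i$ marks exactly its $i$th position. Give all variables of $\gamma=\Box\theta_w\wedge\Diamond\ell_{|w|}\wedge\varphi$ to player 1. She forces $\gamma$ if $w\in L(\varphi)$, and otherwise $\gamma$ is unsatisfiable. By Lemma 1, $S$ tells us which case holds.

Now search for a DFA with at most $B$ states that agrees with $L(\varphi)$ on all words shorter than $B^2$. The minimal DFA is one. Any other accepts the same language, because its product with the minimal DFA has at most $B^2$ states. ∎

We also obtain completeness results. Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

**Theorem 11.** *Let $\mathcal L$ be closed and let $k\ge1$. Suppose that formulas $\varphi_n$ with $\mathrm{ind}(\varphi_n)\ge\exp_k(n)$ can be computed in time polynomial in $n$. Then NE NON-EMPTINESS, E-NASH and A-NASH are $k$-EXPTIME-hard, already for two players. If, in addition, formulas translate into DFAs in $k$-exponential time, then these problems are $k$-EXPTIME-complete.*

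*Proof.* Take a language in $k$-EXPTIME. For an input $w$, let $T_w$ write $w$ and then decide its membership. For some polynomial $r$, this takes fewer than $\exp_k(r(|w|))$ steps. By Theorem 7, $w$ is in the language exactly when $G(T_w,\varphi_{r(|w|)})$ has no equilibrium. Hardness follows because the class is closed under complement. The upper bound is Proposition 2. ∎

**Example.** The formula

$$\langle\top^*\rangle\Big(\langle\top\rangle\top\wedge\bigwedge_{i=1}^n\big(p_i\leftrightarrow\langle\top^*\rangle(p_i\wedge[\top]\bot)\big)\Big)$$

says that the last valuation has occurred before. The residual of a word determines its set of letters, so the index is at least $2^{2^n}$. The formula uses only "next" and "eventually". This recovers the known 2EXPTIME lower bound for both LTL$_f$ and LDL$_f$, without the prefix quantifiers used for hardness in [3].

## 5. Extensions and Restrictions

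We now apply the method to a richer logic. We then weaken the closure assumptions, and vary the strategies, the solution concept and the traces.

### Games with Intersection in Path Expressions

Let LDL$_f^\cap$ extend LDL$_f$ with path expressions $\rho_1\cap\rho_2$, denoting the intersection of the two relations on positions. The translations in Section 2.1 show that this logic is closed.

**Theorem 12.** *For LDL$_f^\cap$ goals, NE NON-EMPTINESS, E-NASH and A-NASH are 3EXPTIME-complete, already for two players.*

*Proof.* We check the hypotheses of Theorem 11.

For the translation, express boxes by diamonds. Each path expression becomes a nondeterministic automaton of exponential size whose edges are labelled by steps and tests. Intersection is a product that synchronises steps and interleaves tests.

The *type* of a position records which subformulas hold there. For each subformula $\langle\rho\rangle\chi$, it also records the states from which the automaton of $\rho$, started at that position, can accept at a position satisfying $\chi$. Treating inner subformulas first, we compute the type of a position from its valuation and the type of the next position, if there is one. This gives a doubly exponential DFA that reads traces backwards. Reversal and the subset construction give a DFA in triply exponential time.

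For the index, use variables $p_0,\dots,p_n$ and a separator $s$. Put

$$\mathit{same}=\bigcap_{i=0}^n\big((p_i?;\top^*;p_i?)+(\neg p_i?;\top^*;\neg p_i?)\big),$$

$$\varphi_n=\langle\top^*\rangle\Big(s\wedge\langle\top;\top^*\rangle s\wedge[\top;(\neg s)^*]\big(s\vee\langle\mathit{same}\rangle[\top^*]\neg s\big)\Big).$$

Consider a trace $sB_1\cdots sB_j\,sB$ whose blocks contain no separator. It satisfies $\varphi_n$ exactly when, for some $i$, every valuation in $B_i$ occurs in $B$.

Use only blocks that list exactly $2^n$ of the $2^{n+1}$ valuations. There are at least $2^{2^n}$ such sets, and none contains another. So distinct families $\{B_1,\dots,B_j\}$ of these sets give distinct residuals, and $\mathrm{ind}(\varphi_n)\ge\exp_3(n)$. ∎

### Games without Restarts

Without (C4), registers cannot be cleared. A non-regular formula still provides unbounded storage, because a pair of large separation can be used as a timer.

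**Theorem 13.** *Suppose that the operations (C1)–(C3) are computable in $\mathcal L$, and that some formula of $\mathcal L$ is not regular. Then SYNTHESIS and two-player NE NON-EMPTINESS are undecidable, both for arbitrary and for finite-state strategies.*

*Proof.* Let $\varphi$ have infinite index. For each $d$, the relation $\mathrm{sep}(x,y)>d$ has finitely many classes. Hence there are pairs of arbitrarily large finite separation. We reduce from the halting problem for two-counter machines started with zero counters [19].

*Counters.* Use three pairs of registers $P_0,P_1,P_2$, called timers, and give each a twin pair. All six pairs start with the same contents $(x,y)$, of finite separation. To *tick* a timer, Prover writes a letter to it and asserts that its separation is now below that of its twin. She then writes a letter to the twin, and loses unless it is the same letter.

Appending a letter lowers separation by at most one. So a tick with a true assertion lowers it by exactly one, and such a tick is possible whenever the separation is positive. Represent counter $i\in\{1,2\}$ by $\mathrm{sep}(P_i)-\mathrm{sep}(P_0)$, and simulate instructions as follows.

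- To increment counter $i$, tick $P_0$ and $P_{3-i}$.
- To take a zero branch, assert $\mathrm{sep}(P_i)\le\mathrm{sep}(P_0)$ and tick all three timers.
- To take a nonzero branch and decrement, assert $\mathrm{sep}(P_0)<\mathrm{sep}(P_i)$ and tick $P_i$.

Prover chooses the branches. The simulation is faithful as long as her assertions are true. Each instruction ticks at least one timer, and ticks none twice.

*Synthesis.* Let Prover write $x$ and $y$, assert that their separation is finite, and win on reaching the halting instruction. She wins exactly when the machine halts, since she can choose the separation larger than its running time. Now apply Lemma 3. By König's lemma, a player who forces a goal does so within a bounded number of rounds, so finite-state strategies give the same answer.

*Equilibria.* Here we need a finite-state Refuter, so we use a second program $\Pi$. In a *set-up phase*, Refuter writes $(x,y)$ into the six pairs and into a seventh pair $Q$. He then appends a word to $Q$, which is never written again. The set-up is *valid* if $\mathrm{Diff}(Q)$ holds, which certifies that $\mathrm{sep}(x,y)$ is finite.

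Control then passes once through a special location and starts the simulation. This time Prover loses on halting. Before any instruction, she may move to a test saying that some timer has separation zero.

If the machine does not halt, Prover wins after every valid set-up, because some timer runs out. If it halts after $m$ instructions, Refuter wins after a valid set-up with $\mathrm{sep}(x,y)>m$, by challenging the first false assertion. This strategy is finite-state. There are only finitely many histories before his challenge, and in the ensuing race he writes a fixed word, as in Lemma 4.

It remains to force a valid set-up in every equilibrium. Take $\theta$ and $\gamma_\Pi$ from Lemma 3, and let $\delta$ be the formula that translates $\mathrm{Diff}(Q)$. Let $\mathit{go}$ say that the round is even and displays the special location. Give player 1 a fresh variable $p$, and give player 2 fresh variables $q$ and $k$. He uses $k$ to accuse her of an illegal move in the current round. The goals are

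$$\begin{aligned}
\gamma_1={}&\Box\theta\wedge\Box\big(\mathit{go}\to(p\leftrightarrow q)\big)\wedge(\Diamond k\vee\gamma_\Pi),\\
\gamma_2={}&\big(\Box\neg\mathit{go}^-\wedge\Box(k\leftrightarrow\neg\theta)\wedge\Diamond k\big)\\
&\vee\big(\Box(\theta\wedge\neg k)\wedge\Diamond(\mathit{go}\wedge\neg(p\leftrightarrow q))\wedge\delta\big).
\end{aligned}$$

No play satisfies both goals. To see this, suppose $\gamma_2$ holds. Let $t$ be the first round with $k$ in the case of the first disjunct, and the $\mathit{go}$ round in the case of the second. A prefix containing round $t$ violates one of the first two conjuncts of $\gamma_1$. A shorter prefix contains neither $k$ nor a test location, so it violates the third.

Player 2 can win against any fixed strategy of player 1. He performs a valid set-up, keeps $q\ne p$, and sets $k$ exactly when her move is about to violate $\theta$. Hence in an equilibrium he wins and she loses.

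He cannot win in equilibrium by the first disjunct, because she would then win by moving legally in round $t$ with $p=q$. So the equilibrium play contains a valid set-up. If the machine does not halt, she can set $p=q$ in the $\mathit{go}$ round and then follow Prover's winning strategy. In that case there is no equilibrium. Since profitable deviations can be taken finite-state, there is no finite-state equilibrium either.

If the machine halts, let player 2 follow Refuter's finite-state winning strategy with $k$ and $q$ always false. Let player 1 record the set-up legally with $p$ true. He wins, and no deviation of hers satisfies $\Diamond k\vee\gamma_\Pi$. This is a finite-state equilibrium. ∎

The theorem has no analogue for satisfiability. Consider Boolean combinations of LDL$_f$ formulas and linear inequalities between the numbers of rounds that satisfy given propositional formulas. This non-regular logic has (C1)–(C3), and its satisfiability problem is decidable by Parikh's theorem (see [20]).

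For SYNTHESIS, neither (C1) nor (C3) can be dropped. Deterministic context-free goals have computable (C2) and (C3). Visibly pushdown goals, with fixed variables signalling calls and returns, have computable (C1) and (C2). Synthesis is decidable in both cases [21, 22].

### Games with Finite-State Strategies

**Corollary 14.** *Theorems 9, 10 and 11 also hold when strategies are finite-state machines.*

*Proof.* By Theorem 13, an algorithm for the finite-state version of any of the problems implies that all formulas are regular. For regular goals the two versions have the same answers, by Proposition 2 and, for SYNTHESIS, by König's lemma. This gives Theorems 9 and 10, and Theorem 11 for logics in which all formulas are regular. If some formula is not regular, the reduction in Theorem 13 takes polynomial time in a closed logic. It then gives hardness for the halting problem, and so for $k$-EXPTIME. ∎

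### Games with Strong Nash Equilibria

In a strong equilibrium, no coalition has a joint deviation that turns all of its members from losers into winners. In the games built above, no play satisfies both goals, so strong and ordinary equilibria coincide. All our lower bounds for NE NON-EMPTINESS therefore hold for the existence of strong equilibria as well.

### Games with Goals over Infinite Traces

Now let formulas define sets of infinite traces, and evaluate goals on the whole play, as in [2]. Define closed logics as before, but prescribe the meaning of $\varphi@c$ only when $c$ holds infinitely often, and that of $\varphi\ \mathsf{after}\ z$ only when $z$ holds finitely often. The index is still the number of residuals by finite words.

**Theorem 15.** *For arbitrary strategies, Theorem 7 and the lower bound of $\mathrm{ind}(\varphi)$ steps in Theorem 9 hold for closed logics over infinite traces.*

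*Proof.* Replace the non-constant tests by final locations in which one player writes forever to two registers. If Prover writes, she wins when exactly one of the two resulting infinite words is in $L$. If Refuter writes, she wins when both or neither are. Each final location is a one-player game, so programs remain determined. The proofs of Lemmas 1, 3 and 4 apply as before.

These locations make equality of residuals, and its negation, provable. Take this equality as $\sim$, and omit $g,h$. Lemma 6 uses only that $\sim$ and $\not\sim$ are provable, so Theorem 7 follows with $K=\mathrm{ind}(\varphi)$. In Lemma 8, encode a tuple of infinite continuations by interleaving them. The diagonal argument is unchanged. ∎

Staiger [23] proved that an $\omega$-language with finitely many residuals is $\omega$-regular if it is both $F_\sigma$ and $G_\delta$. So in a closed logic over infinite traces with decidable NE NON-EMPTINESS, every goal in these two Borel classes is $\omega$-regular.

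## 6. Concluding Remarks

**Goal Logics Revisited.** Among closed logics over finite traces, the choice of LDL$_f$ in [3] cannot be improved in two respects. Greater expressive power makes equilibrium existence undecidable. DFAs of more than doubly exponential size take the problem out of 2EXPTIME. The lower bounds also apply to Reactive Modules games, which contain iterated Boolean games.

**Automata and Optimality.** Theorem 9 concerns the worst case, up to a polynomial change of input size. It shows that the automata-theoretic approach is optimal in this sense whenever DFAs can be built in time comparable to their worst-case size. It does not bound the time needed to build them, and it does not cover fragments that are not closed. Over infinite traces, Theorem 15 bounds only the number of residuals, which can be much smaller than a parity automaton.

**Other Decision Problems.** For LDL$_f$, both satisfiability and checking a given equilibrium are in PSPACE [3, 4], so Theorem 9 fails for these problems. We leave open whether their complexity in an arbitrary closed logic is governed by some other measure of automaton size.
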